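# The Price of Linear General Position

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An invariance is only as convincing as the environments in which it was tested. A prediction rule that holds in several datasets may reflect a mechanism, or it may have been lucky. Invariant Risk Minimization (IRM) [1] comes with a guarantee that rules out luck in linear models. For $d$ inputs and a representation of rank $r$, the guarantee asks that the environments lie in *linear general position*. Arjovsky et al. prove that almost every collection of

$$m>d-r+\frac dr$$

environments does.

The last term is surprising. At rank one, the case used by the practical algorithm, it doubles the count. It comes from a dimension argument, and the known lower bounds [2, 3] never exceed $d$. It is tempting to dismiss it as slack in the proof.

Imagine a consortium of hospitals, each recording the same $d$ measurements on its own population. The consortium wants any invariance found across its members to be the true one, whatever the causal coefficients turn out to be. Recruiting hospitals is expensive, so it would like to choose fewer of them, and choose them well. It cannot tune a population exactly, so the choice must tolerate small errors. This leads to our question: **can fewer environments lie in linear general position with positive probability?**

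**Contributions** We show that careful choice saves at most $10\log_2(2d)$ environments, for every $d$ and every $r$. Below that point, almost no collection lies in linear general position. We also identify what the last term pays for:

> *With $c$ causal variables, certifying every invariance of rank $r$ takes $d-r+c/r$ environments, up to an additive $O(\log d)$.*

Section 2 states the problem and reviews earlier approaches. Section 3 gives the threshold. Section 4 presents the result behind it, a Borsuk–Ulam theorem for the rank of real matrices. Section 5 discusses limitations and open questions in a dialogue. The appendices contain all proofs.

## 2 The many ways to count environments

We work in the linear setting of [1, Section 4.1]. In each environment $e=1,\dots,m$,

$$Y^e=\gamma^\top X^e+\epsilon^e,\qquad \Sigma_e:=\mathbb E[X^e{X^e}^\top]\succ0,\qquad \eta_e:=\mathbb E[X^e\epsilon^e].$$

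The causal vector $\gamma$ lies in a subspace $\Gamma\subseteq\mathbb R^d$ of dimension $c\ge1$. In the scrambled model of [1], $\Gamma$ is the row space of the matrix that recovers the $c$ latent causal variables from $X$. That model also has $\eta_e\perp\Gamma$, which our results allow but do not require.

Let $\Phi$ be a linear representation of rank $r\in\{1,\dots,d\}$, let $w$ be a classifier, and put $v=\Phi^\top w$. Under the squared loss, $w$ is optimal in all environments exactly when

$$\Phi\big(\Sigma_e(v-\gamma)-\eta_e\big)=0\quad\text{for all }e.\tag{1}$$

Apart from the count itself, linear general position [1, Assumption 8] is the condition

$$\dim\operatorname{span}\{\Sigma_e\xi-\eta_e\}_{e=1}^m>d-r\quad\text{for all }\xi\ne0.\tag{GP}$$

The proof of [1, Theorem 9] shows that (GP) and (1) force $v=\gamma$. We give this conclusion a name.

**Definition 1.** The environments $(\Sigma_e,\eta_e)_{e=1}^m$ are *$(r,\Gamma)$-conclusive* if, for every $\gamma\in\Gamma$, every solution of (1) with $\operatorname{rank}\Phi=r$ has $v=\gamma$.

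**Proposition 2.** *The environments are $(r,\Gamma)$-conclusive if and only if there is no $r$-dimensional subspace $U$ and non-zero $\xi\in U+\Gamma$ with $\Sigma_e\xi-\eta_e\perp U$ for all $e$. In particular, they are $(r,\mathbb R^d)$-conclusive if and only if (GP) holds.*

How few environments can be conclusive? There are four natural ways to approach this.

First, we could specialize the model. Rosenfeld et al. [2] fix the distribution of the invariant features and make the spurious noise isotropic. There, IRM discards the spurious features once the environments outnumber them, and not before. Chen et al. [3] use a parity argument to extend the lower bound, at rank one, to general spurious covariances. Both lower bounds stop at the number of spurious features, so they say nothing about $d/r$.

Second, we could pick the environments by hand.

**Example 3.** Let $m=d-r+2$, let every $\Sigma_e=I$, and take $\eta_1,\dots,\eta_m$ affinely independent. The span in (GP) contains the $d-r+1$ independent vectors $\eta_e-\eta_1$. So (GP) holds.

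No lower bound containing $d/r$ can therefore hold for *all* environments. But this example needs exactly equal covariances, and we want choices that survive perturbation.

Third, we could fix $\gamma$ before drawing the environments. Then $d-r+2$ of them suffice almost surely (Appendix B.6). The exceptional set depends on $\gamma$, so this is weaker than the guarantee of [1].

Fourth, we could reverse the dimension argument, and claim that with fewer equations than unknowns a false invariance must exist. Over the real numbers, this reasoning is invalid. Singularity of an $8\times8$ matrix is one equation, yet the octonions give an eight-dimensional space in which every non-zero matrix is invertible.

Real spaces of matrices that avoid low rank are a classical subject [4, 5, 6]. The dimension count is exact when the relevant determinantal variety has odd degree [7], but the degree is often even. For $r=1$ and $c=d$, Davis's non-immersion theorem [8] gives a bound of $2d-O(\log d)$, as Wang and Xu [9] observed for phase retrieval. We know of no comparable bound for general $r$, and we prove one below.

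## 3 A threshold for invariance

From now on, "almost every" refers to Lebesgue measure on $m$-tuples of positive definite matrices. As in [1, Theorem 10], the vectors $\eta_e$ are arbitrary and fixed.

**Theorem 4.** *Let $K=10\log_2(2d)$. Fix $r$, a subspace $\Gamma$ of dimension $c$, and $\eta_1,\dots,\eta_m\in\mathbb R^d$.*

*(a) Almost every $(\Sigma_e)$ is $(r,\Gamma)$-conclusive if*

$$m>d-r+\frac{\min(d,\,c+r)}{r}.$$

*(b) Almost no $(\Sigma_e)$ is $(r,\Gamma)$-conclusive if*

$$m\le d-r+\max\Big(\frac cr-K,\ \frac{c}{r+K}\Big).\tag{2}$$

*More precisely, under (2), almost every $(\Sigma_e)$ admits some $\gamma\in\Gamma$ and a solution of (1) with $\operatorname{rank}\Phi=r$ and $v\notin\{0,\gamma\}$.*

Part (a) refines the dimension argument of [1]. Part (b) is our main result.

For $\Gamma=\mathbb R^d$, part (b) is a converse to [1, Theorem 10]. Draw the covariances from any density. Then (GP) has probability one when $m>d-r+d/r$, and probability zero when $m\le d-r+d/r-K$. With $d=10^6$ and $r=3$, for instance, $1{,}333{,}331$ environments almost always satisfy (GP), while $1{,}333{,}121$ almost never do. When $r\ge\sqrt{Kd}$, we have $d/r-d/(r+K)<1$, so at most one value of $m$ is left undecided.

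The false predictor can look excellent. If $r+c>d$, the row space of $\Phi$ contains a non-zero vector of $\Gamma$. Adding a large multiple of it to both $v$ and $\gamma$ preserves (1) and leaves the residuals unchanged. Then $v$ explains nearly all of $\mathbb E[(Y^e)^2]$ in every training environment. Still, its risk is unbounded over environments that stretch $X$ along $v-\gamma$.

### 3.1 From blind spots to false invariances

Theorem 4(b) follows from a statement that has no exceptional set.

**Theorem 5.** *Assume (2). For every $\Sigma_1,\dots,\Sigma_m$, there are a representation $\Phi$ of rank $r$ and a non-zero $\xi\in\Gamma$ such that $\Phi\Sigma_e\xi=0$ for all $e$.*

In words, some causal feature $\xi^\top X$ is orthogonal to the whole representation $\Phi X$ in every environment. We call $\xi$ a *blind spot*. Moving $\gamma$ along it leaves the left side of (1) unchanged, while $\|v-\gamma\|$ tends to infinity. So, even in Example 3, a bounded invariance penalty does not imply a bounded error. An arbitrarily small change of the covariances then turns the blind spot into an exact false invariance.

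## 4 Rank, antipodes and an elliptic curve

Why should topology matter here? Take $\eta_e=0$, and send each direction $\xi$ to its ratios $\xi^\top\Sigma_e\xi/\xi^\top\Sigma_1\xi$. This is a smooth map $\mathbb{RP}^{d-1}\to\mathbb R^{m-1}$. Condition (GP) says that the kernel of its differential always has dimension less than $r$. For $r=1$, the environments must immerse projective space.

The following theorem handles all ranks. A map $M$ on a sphere is *odd* if $M(-\xi)=-M(\xi)$.

**Theorem 6.** *Let $\rho,r,s\ge1$ be integers, $n=\rho+r+s$, and $t\in\{r,s\}$. Assume that $t$ is even or that $\rho\ge4t\log_2n$. If*

$$\ell\ge rs+10\,t\log_2n,$$

*then every odd continuous map $M:S^{\ell-1}\to\mathbb R^{(\rho+s)\times(\rho+r)}$ takes a value of rank at most $\rho$.*

Both terms are needed. Matrices of rank at most $\rho$ have codimension $rs$, so a generic linear space of dimension $rs$ meets them only at zero. For $r=s=1$ and matrices of size $2^N$, the Radon–Hurwitz construction gives a space of dimension at least $2N$ whose non-zero members are invertible [5].

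### 4.1 How the proof works

We write the existence of $r$ orthogonal kernel vectors as a system of equations on a product of projective spaces. If the system has no solution, an Euler class vanishes. In mod 2 cohomology this is informative only when certain integers are odd. We use complex cobordism instead, which lets us pay for each factor of two with a bounded number of extra dimensions. The integers involved contain only $O(t\log n)$ factors of two.

Two devices make the class computable. We pair real kernel vectors into complex isotropic vectors, so that at most two *real* projective spaces appear, whatever the value of $r$. We then evaluate the class at the points of order two of an elliptic curve. It becomes a homogeneous integer polynomial in a ring where $2=xy(x+y)$.

Cobordism Euler classes on products of real projective spaces are the method of Astey [10] and Davis [8], and for $r=1$ our obstruction is a version of theirs. The elliptic curve and its cubic of two-torsion points appear in Rezk [11]. Our determinant is an analogue of Ronga's formula for singularity classes in terms of Pontryagin classes [12]. What we add is the reduction for arbitrary $r$, its exact evaluation, and the resulting bound.

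### 4.2 About low-rank recovery

Theorem 6 has uses beyond invariance. For $1\le k<D/2$, a generic family of $4Dk-4k^2$ linear measurements determines every real $D\times D$ matrix of rank at most $k$ [13]. Xu [14] showed that fewer sometimes suffice. However, the common kernel of the measurements can contain no non-zero matrix of rank at most $2k$. Apply Theorem 6 to this kernel with $\rho=2k$, appending a zero column if needed to make $r$ even. It follows that at least $4Dk-4k^2-11D\log_2(2D)$ measurements are necessary. The generic count is therefore asymptotically optimal whenever $k/\log D\to\infty$.

## 5 Looking ahead: a closing dialogue

*[Nora and Tomas wait for a train after a seminar.]*

**Tomas:** So IRM returns the wrong predictor below the threshold?

**Nora:** That is not the claim. Like the guarantee it complements, the theorem concerns the invariance constraint. Below the threshold, the constraint admits a false predictor for some causal vector. The risk term may still reject it.

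**Tomas:** And Nature may never pick that causal vector.

**Nora:** True. For one vector fixed in advance, $d-r+2$ generic environments will do. Covering all of them at once costs about one more environment for every $r$ causal variables.

**Tomas:** What happens inside the logarithmic window?

**Nora:** This argument does not decide. At rank one the question is tied to immersions of projective spaces, so I would expect the binary digits of $d$ to matter.

**Tomas:** And if I replace the inputs with a large dictionary of nonlinear features?

**Nora:** Theorem 5 holds for all covariances, so it still applies. If any combination of the features might be causal, a representation of fixed rank will have a blind spot until your environments outnumber your features.

## References

1. M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.
2. E. Rosenfeld, P. Ravikumar, A. Risteski. The risks of invariant risk minimization. ICLR, 2021.
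3. Y. Chen, E. Rosenfeld, M. Sellke, T. Ma, A. Risteski. Iterative feature matching: toward provable domain generalization with logarithmic environments. arXiv:2106.09913, 2021.
4. H. Hopf. Ein topologischer Beitrag zur reellen Algebra. *Comment. Math. Helv.* 13, 1941.
5. J. F. Adams, P. Lax, R. Phillips. On matrices whose real linear combinations are nonsingular. *Proc. AMS* 16, 1965.
6. E. Rees. Linear spaces of real matrices of large rank. *Proc. Roy. Soc. Edinburgh A* 126, 1996.
7. D. Falikman, S. Friedland, R. Loewy. On spaces of matrices containing a nonzero matrix of bounded rank. *Pacific J. Math.* 207, 2002.
8. D. M. Davis. A strong non-immersion theorem for real projective spaces. *Ann. of Math.* 120, 1984.
9. Y. Wang, Z. Xu. Generalized phase retrieval: measurement number, matrix recovery and beyond. *Appl. Comput. Harmon. Anal.* 47, 2019.
10. L. Astey. Geometric dimension of bundles over real projective spaces. *Quart. J. Math.* 31, 1980.
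11. C. Rezk. Power operations for Morava E-theory of height 2 at the prime 2. arXiv:0812.1320, 2008.
12. F. Ronga. Le calcul de la classe de cohomologie entière duale à $\overline{\Sigma}{}^k$. *Liverpool Singularities Symposium I*, 1971.
13. Y. Eldar, D. Needell, Y. Plan. Uniqueness conditions for low-rank matrix recovery. *Appl. Comput. Harmon. Anal.* 33, 2012.
14. Z. Xu. The minimal measurement number for low-rank matrix recovery. *Appl. Comput. Harmon. Anal.* 44, 2018.
15. J. F. Adams. *Stable Homotopy and Generalised Homology*. University of Chicago Press, 1974.
16. J. H. Silverman. *The Arithmetic of Elliptic Curves*. Springer, 2009.
17. C. Krattenthaler. Advanced determinant calculus. *Sém. Lothar. Combin.* 42, 1999.
18. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

## A Additional results

We use four standard facts.

**Complex cobordism** [15]. The coefficient ring $MU^*$ is concentrated in even degrees. Complex vector bundles over finite complexes have natural Euler classes in $MU^*(\cdot)$. These multiply under direct sums, and vanish when the bundle has a nowhere-zero section.

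For line bundles, $e(L\otimes L')=F_{MU}(e(L),e(L'))$. By Quillen's theorem, every commutative one-dimensional formal group law over a commutative ring $R$ is the image of $F_{MU}$ under a ring homomorphism $MU^*\to R$.

We have $MU^*(\prod_i\mathbb{CP}^{n_i-1})=MU^*[z_1,z_2,\dots]/(z_i^{n_i})$, where the $z_i$ are the Euler classes of the hyperplane bundles. The circle bundle $S(L)\to B$ has an exact Gysin sequence

$$MU^{j-2}(B)\xrightarrow{\,e(L)\,}MU^j(B)\to MU^j(S(L))\to MU^{j-1}(B).$$

**The formal group of a cubic** [16, Chapter IV]. Consider the curve $Y^2+aXY+Y=X^3$ over $\mathbb Z[a]$. Let $\omega(z)=z^3+\cdots$ be the power series solving

$$\omega=z^3+az\omega+\omega^2,\tag{3}$$

and let $\lambda(z,z')$ be the power series $(\omega(z')-\omega(z))/(z'-z)$. The chord construction gives a formal group law $F$, with inverse $z\mapsto\bar z$:

$$\bar z=\frac{-z}{1-az-\omega(z)},\qquad F(z,z')=\overline{-z-z'-a\lambda-\lambda^2}.\tag{4}$$

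**A binomial determinant** [17]. For $k,N\ge1$ and $0\le h\le N$, MacMahon's formula reads

$$D(k,N,h):=\det\left[\binom{N}{h-i+j}\right]_{i,j=1}^k=\prod_{i=0}^{k-1}\frac{\binom{N+i}{h}}{\binom{h+i}{h}}.$$

Let $\nu$ be the 2-adic valuation. Kummer's theorem gives $\nu\binom Nh\le\log_2N$. Hence

$$\nu\big(D(k,N,h)\big)\le k\log_2(N+k-1).\tag{5}$$

**Semialgebraic sets** [18]. Projections and complements of semialgebraic sets are semialgebraic, and projections do not increase dimension. The dimension of a set is at most that of its projection plus that of its largest fibre. A semialgebraic set with empty interior has measure zero.

We also need two lemmas. For integers $p,q\ge1$, put

$$\tau=xy(x+y),\qquad R=\mathbb Z[x,y]/(x^p,\ y^q,\ 2-\tau).$$

Regard $F$ as a formal group law over $R$ by setting $a=x^2+xy+y^2$. Let $u(z)=z\bar z=-z^2+\cdots$, and write $\doteq$ for equality up to a unit.

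**Lemma 7.** *Let $z,z'$ be nilpotent elements of a commutative $R$-algebra.*

*(i) $F(z,z')F(z,\bar z')\doteq u(z)-u(z')$, and $F(z,z)\doteq2z-au(z)+u(z)^2$.*

*(ii) $\bar x=x$, $\bar y=y$, and $F(x,y)=-(x+y)$.*

*Consequently $F(x,x)=F(y,y)=0$, $F(z,x)^2\doteq u(z)-x^2$, and $F(z,y)^2\doteq u(z)-y^2$.*

**Lemma 8.** *Let $\theta\in\mathbb Z[x,y]$ be homogeneous and vanish in $R$. For all $j\ge0$, $i<p$ and $i'<q$, the coefficient of $x^iy^{i'}$ in $\tau^j\theta$ is divisible by $2^{j+1}$.*

## B Proofs

### B.1 Proof of Proposition 2

Let $U$ be the row space of $\Phi$. As $w$ and $\gamma$ vary, $\xi=\Phi^\top w-\gamma$ ranges over $U+\Gamma$. Equation (1) says that every $\Sigma_e\xi-\eta_e$ is orthogonal to $U$. This proves the first claim. For the second, a family of vectors is orthogonal to some $r$-dimensional subspace exactly when its span has dimension at most $d-r$. ∎

### B.2 Proof of Lemma 7

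(i) We compute in $\mathbb Z[a][[z,z']]$ and then substitute. Write $u=u(z)$ and $u'=u(z')$. By (3) and (4), $\omega(z)=-uz$. Substituting this into (3) and dividing by $z^2$ gives

$$z+\bar z=au-u^2.$$

Therefore $z^2-(au-u^2)z+u=0$. Subtracting this identity from

$$(z-z')(z-\bar z')=z^2-(au'-u'^2)z+u'$$

gives

$$(z-z')(z-\bar z')=-(u-u')\big(1-z(a-u-u')\big)\doteq u-u'.$$

The series $F(z,\bar z')$ vanishes at $z=z'$ and has linear part $z-z'$. So $F(z,\bar z')\doteq z-z'$. Replacing $z'$ by $\bar z'$ gives $F(z,z')\doteq z-\bar z'$, and the first claim follows. For the second, $F(z,z)\doteq z-\bar z=2z-au+u^2$.

(ii) In $R[Z]$ we have

$$(Z-x)(Z-y)(Z+x+y)=Z^3-aZ+2.$$

Let $z\in\{x,y,-x-y\}$, and put $\omega_0=-z^3=2-az$. Then $z^3+\omega_0(az+\omega_0)=z^3+2\omega_0=\omega_0$, so $\omega_0$ solves (3). Two nilpotent solutions $\omega_0,\omega_1$ of (3) satisfy $(\omega_0-\omega_1)(1-az-\omega_0-\omega_1)=0$, so they coincide. Hence $az+\omega(z)=2$, and (4) gives $\bar z=z$ for all three values of $z$.

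Taking divided differences in (3) gives

$$\lambda(z,z')\,\big(1-az'-\omega(z')-\omega(z)\big)=z^2+zz'+z'^2+a\,\omega(z).$$

At $(z,z')=(x,y)$, this reads $-\lambda\,(1+\omega(x))=a\,(1+\omega(x))$. So $\lambda=-a$, and $F(x,y)=\overline{-x-y}=-x-y$. ∎

### B.3 Proof of Lemma 8

Work in the graded, torsion-free ring $\mathbb Z[x,y]/(x^p,y^q)$. There, $\theta=(2-\tau)g$ for some $g$ with homogeneous parts $g_i$. Let $N=\deg\theta$. For $i\ne N$ we have $2g_i=\tau g_{i-3}$. By induction, $g_i=0$ for $i<N$, so $\theta=2g_N$. Using the same relation above degree $N$ gives $\tau^j\theta=2^{j+1}g_{N+3j}$. ∎

### B.4 Proof of Theorem 6

By transposing, we may assume $t=r$. Suppose that every $M(\xi)$ has rank greater than $\rho$, so that its kernel has dimension less than $r$. We will show that $\ell<rs+10r\log_2n$.

**Making the sizes even.** Delete a column if $\rho+r$ is odd, and append a zero row if $\rho+s$ is odd. Kernels still have dimension less than $r$. The matrices now have size $2\beta\times2\alpha$, where

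$$\rho+r-1\le2\alpha\le\rho+r,\qquad 2\beta\le\rho+s+1,\qquad s':=2\beta-2\alpha+r\in[s,s+2].$$

Write $r=2k+\delta$ with $\delta\in\{0,1\}$. Since $2\alpha\ge r$, we have $\alpha\ge k+\delta$. Put $p=\lfloor\ell/2\rfloor$, which we may assume is positive, and restrict $M$ to $S^{2p-1}$. Put $q=\alpha$ if $\delta=1$, and $q=2p$ if $\delta=0$.

**A system without solutions.** Take unit vectors $\xi\in\mathbb R^{2p}$, $b\in\mathbb R^{2q}$ and $\zeta_1,\dots,\zeta_k\in\mathbb C^{2\alpha}$. Consider the equations

$$\zeta_i^\top\zeta_j=0\ \ (i\le j),\qquad \zeta_j^*\zeta_i=0\ \ (i<j),\qquad M(\xi)\zeta_i=0\ \ (\text{all }i),$$

where $*$ is the conjugate transpose. When $\delta=1$, add the equations

$$b^\top\zeta_i=0\ \ (\text{all }i),\qquad M(\xi)b=0.$$

When $\delta=0$, the vector $b$ appears in no equation.

At a solution, the real and imaginary parts of the $\zeta_i$, together with $b$ if $\delta=1$, would be $r$ non-zero orthogonal vectors in $\ker M(\xi)$. So there is no solution.

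**Its Euler class.** Identify $\mathbb R^{2p}=\mathbb C^p$ and $\mathbb R^{2q}=\mathbb C^q$, and consider the projection

$$B=\mathbb{RP}^{2p-1}\times\mathbb{RP}^{2q-1}\times(\mathbb{CP}^{2\alpha-1})^k\ \longrightarrow\ B_0=\mathbb{CP}^{p-1}\times\mathbb{CP}^{q-1}\times(\mathbb{CP}^{2\alpha-1})^k.$$

Let $L_x,L_y,H_1,\dots,H_k$ be the hyperplane bundles on $B_0$, with Euler classes $x,y,z_1,\dots,z_k$. Each left side above transforms by a character under sign changes of $\xi,b$ and phase changes of the $\zeta_i$. In the order listed, they are therefore sections of the pullbacks to $B$ of

$$H_i\otimes H_j,\quad H_i\otimes H_j^{-1},\quad (H_i\otimes L_x)^{\oplus2\beta},\quad H_i\otimes L_y,\quad (L_x\otimes L_y)^{\oplus\beta}.$$

For the last one, we identify $\mathbb R^{2\beta}=\mathbb C^\beta$. The sections have no common zero. Hence the product $E\in MU^*(B_0)$ of the Euler classes of these bundles pulls back to zero on $B$.

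The projection factors as $B\to B_1\to B_0$, through the circle bundles of $L_y^{\otimes2}$ and $L_x^{\otimes2}$. Since $MU^*(B_0)$ vanishes in odd degrees, the Gysin sequence gives

$$MU^{\rm even}(B_1)=MU^*(B_0)/(F_{MU}(x,x)).$$

By the second Gysin sequence, the kernel of $MU^{\rm even}(B_1)\to MU^{\rm even}(B)$ is generated by $F_{MU}(y,y)$. So $E$ lies in the ideal $(F_{MU}(x,x),F_{MU}(y,y))$.

The homomorphism $MU^*\to R$ that classifies $F$ extends to a homomorphism

$$MU^*(B_0)\to R[z_1,\dots,z_k]/(z_i^{2\alpha})$$

sending each of $x,y,z_i$ to the element of the same name. By Lemma 7, it kills that ideal. Thus, in the target ring,

$$F(x,y)^{\delta\beta}\prod_iF(z_i,z_i)\,F(z_i,x)^{2\beta}F(z_i,y)^\delta\prod_{i<j}F(z_i,z_j)F(z_i,\bar z_j)=0.$$

**Extracting an integer polynomial.** Multiply by $\prod_iF(z_i,y)^\delta$ and apply Lemma 7. With $u_i=u(z_i)$ and

$$f(u)=(u-x^2)^\beta(u-y^2)^\delta=\sum_lf_l\,u^l,$$

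we obtain

$$(x+y)^{\delta\beta}\prod_i(2z_i-au_i+u_i^2)\cdot\prod_if(u_i)\prod_{i<j}(u_i-u_j)=0.\tag{6}$$

Since $u(z)=-z^2+\cdots$, the elements $u^l$ and $zu^l$ with $0\le l<\alpha$ form an $R$-basis of $R[z]/(z^{2\alpha})$, and $u^\alpha=0$. Expand (6) in the corresponding product basis, and take the coefficient of $\prod_iz_iu_i^{\alpha-i}$. Using $\prod_{i<j}(u_i-u_j)=\det[u_i^{k-j}]$, we find that

$$\theta:=2^k(x+y)^{\delta\beta}\,T(x,y)\ \text{ vanishes in }R,\qquad T:=\det[f_{\alpha-k-i+j}]_{i,j=1}^k\in\mathbb Z[x,y].$$

Here $f_l=0$ outside $0\le l\le\beta+\delta$, and $T=1$ if $k=0$.

Each $f_l$ is homogeneous of degree $2(\beta+\delta-l)$, and has degree at most $2\delta$ in $y$. So $T$ is homogeneous of degree

$$2k(\beta+\delta-\alpha+k)=k(s'+\delta),$$

and has degree at most $2k\delta$ in $y$.

Put $\kappa=T(1,0)$ and $h=\alpha-k-\delta$. Then $h\ge0$ and $\beta-h=(s'+\delta)/2>0$. For $k\ge1$, we have $\kappa=\pm D(k,\beta,h)$ and $\beta+k-1<n/2$. So (5) gives

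$$\nu(2^k\kappa)\le k\log_2n.\tag{7}$$

This also holds for $k=0$.

**The case of even $r$.** Here $\theta=2^k\kappa\,x^{ks'}$. Let $j=\nu(2^k\kappa)$. The coefficient of $x^{ks'+j}y^{2j}$ in $\tau^j\theta$ is $2^k\kappa$, which is not divisible by $2^{j+1}$. If $ks'+j<p$, then also $2j<q$, contradicting Lemma 8. Hence $p\le ks'+j$, and by (7),

$$\ell\le2p+1\le r(s+2)+r\log_2n+1<rs+10r\log_2n.$$

**The case of odd $r$.** Put

$$j=\lfloor(k+r)\log_2n\rfloor,\qquad N=\beta+j,\qquad g=\alpha-r-j.$$

We have $2j\le(3r-1)\log_2n$. The assumption $\rho\ge4r\log_2n$ therefore gives

$$2g\ge\rho-(r+1)-(3r-1)\log_2n\ge0.$$

Also $N-g=(s'+r)/2+2j>0$, and $N+r-1\le\alpha+\beta-1<n$.

Write $T(1,y)=\sum_{i=0}^{r-1}T_iy^i$, so that $T_0=\kappa$. For $0\le l<r$, let

$$C_l=\sum_{i=0}^{r-1}\binom{N}{g+l-i}T_i$$

be the coefficient of $y^{g+l}$ in $(1+y)^NT(1,y)$. This linear system has determinant $D(r,N,g)$. By Cramer's rule, $D(r,N,g)\,\kappa$ is an integer combination of the $C_l$. By (5) and (7), some $l$ then satisfies $\nu(2^kC_l)\le(k+r)\log_2n$. Valuations are integers, so $\nu(2^kC_l)\le j$.

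The number $2^kC_l$ is the coefficient of a monomial in

$$\tau^j\theta=2^kx^jy^j(x+y)^NT.$$

The degree of this monomial in $y$ is $j+g+l\le\alpha-1<q$. By Lemma 8, its degree in $x$ must be at least $p$. Therefore

$$p\le j+N+k(s'+1)-g-l\le3j+\frac{rs'+2r-1}{2},$$

and so

$$\ell\le2p+1\le rs+4r+(9r-3)\log_2n.$$

Finally, $n\ge3$ and $n>\rho\ge4\log_2n$ force $n>16$. Hence $4r<r\log_2n$, and $\ell<rs+10r\log_2n$. ∎

### B.5 Proof of Theorem 5

Let $\rho=d-r$ and $s=m-\rho$. For $\xi\in\Gamma$, let $M(\xi)$ be the $m\times d$ matrix with rows $(\Sigma_e\xi)^\top$. It suffices to find a non-zero $\xi$ with $\operatorname{rank}M(\xi)\le\rho$. We can then take any $\Phi$ whose rows span an $r$-dimensional subspace of $\ker M(\xi)$.

If $s\le0$, every $\xi$ works. Otherwise, (2) says that $c\ge rs+tK$ for some $t\in\{r,s\}$. In particular $s\le d$, so $n=d+s\le2d$ and $10\log_2n\le K$. Moreover,

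$$\rho=d-r\ge c-rs\ge tK\ge4t\log_2n.$$

Apply Theorem 6 to the linear map $M$ on the unit sphere of $\Gamma$, with $\ell=c$. ∎

### B.6 Proof of Theorem 4

For $\xi\ne0$ and $h\in\mathbb R^d$, the symmetric matrix

$$P(\xi,h)=\frac{h\xi^\top+\xi h^\top}{\|\xi\|^2}-\frac{(h^\top\xi)\,\xi\xi^\top}{\|\xi\|^4}$$

satisfies $P(\xi,h)\,\xi=h$ and $\|P(\xi,h)\|\le3\|h\|/\|\xi\|$.

(a) Consider the pairs $(U,\xi)$ with $\dim U=r$ and $0\ne\xi\in U+\Gamma$. They form a semialgebraic set of dimension at most $r(d-r)+\min(d,c+r)$.

For each pair, the map $\Sigma\mapsto\Sigma\xi$ sends the symmetric matrices onto $\mathbb R^d$, as $P$ shows. So the tuples with $\Sigma_e\xi-\eta_e\perp U$ for all $e$ lie in an affine subspace of codimension $rm$. By Proposition 2, the non-conclusive tuples form a semialgebraic set of codimension at least

$$rm-r(d-r)-\min(d,c+r)>0.$$

This set has measure zero.

For a single fixed $\gamma$, the vector $\xi$ ranges over $U-\gamma$, which has dimension $r$. The same count then gives $m\ge d-r+2$, as claimed in Section 2.

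(b) Let $\mathcal B$ be the set of positive definite tuples that admit some $\gamma\in\Gamma$ and a solution of (1) with $\operatorname{rank}\Phi=r$ and $v\notin\{0,\gamma\}$. This set is semialgebraic. If it is dense, its complement is semialgebraic with empty interior, and so has measure zero.

To prove density, fix any positive definite $(\Sigma_e)$, and take $\Phi$ and $\xi$ from Theorem 5. Choose a non-zero $v$ in the row space of $\Phi$. For large $\mu>0$, put

$$\gamma=-\mu\xi\in\Gamma,\qquad \Sigma_e'=\Sigma_e+P(v+\mu\xi,\ \eta_e-\Sigma_ev).$$

As $\mu\to\infty$, we have $\Sigma_e'\to\Sigma_e$. For large $\mu$, each $\Sigma_e'$ is therefore positive definite, and $v\ne\gamma$. Moreover,

$$\Phi\big(\Sigma_e'(v-\gamma)-\eta_e\big)=\mu\,\Phi\Sigma_e\xi=0\quad\text{for all }e.$$

So $(\Sigma_e')\in\mathcal B$, and $\mathcal B$ is dense. ∎
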